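\documentclass[final,3p,times]{elsarticle}

\usepackage{algorithm,algpseudocode}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\eps}{\varepsilon}
\newcommand{\sz}{\operatorname{sc}}
\newcommand{\Alt}{\operatorname{Alt}}
\newcommand{\view}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newproof{proof}{Proof}

\begin{document}

\begin{frontmatter}

\title{On the Four Growth Rates of Local Specifications of a Fixed Modular Plant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  Coordination supervisory control replaces a conditionally decomposable specification by its projections to local alphabets, which pays off only if these projections are small. In this paper, we determine how large they can be for every fixed finite-state modular plant. Consider all conditionally decomposable sublanguages of the plant, not necessarily prefix-closed, that are marked by generators with at most $h$ states. The worst-case number of states of a local projection is then $\Theta(h^d)$ for an integer $d$, or $2^{\Theta(\sqrt{h\log h})}$, or $2^{\Theta(h(\log\log h)^2/\log h)}$, or $2^{\Theta(h)}$, with constants depending on the plant. All four rates occur, and the case that applies is recognized in time polynomial in the size of a generator of the whole plant. A special case is a trichotomy for an arbitrary natural projection on the regular sublanguages of a fixed regular language. We also show that, given generators for a conditionally decomposable language and for its projection to the coordinator alphabet, the minimal generator of a local projection can be computed in time polynomial in the input and the output.
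\end{abstract}
\begin{keyword}
  Discrete-event system \sep coordination control \sep conditional decomposability \sep natural projection \sep state complexity.
  \MSC 93C65 \sep 68Q45 \sep 93B50
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{intro}
  Supervisory control of discrete-event systems~\cite{RW87} works with a plant and a specification that are both given by finite automata. If the plant consists of many components running in parallel, one tries to split the specification among them and to synthesize the supervisors locally. Willner and Heymann~\cite{WH91} did this for specifications that equal the parallel composition of their local projections. Coordination control~\cite{KvS08,revisited} first adds a common set of coordinator events to all local alphabets, and calls a specification {\em conditionally decomposable\/} if it splits over the enlarged alphabets.

  Komenda, Masopust, and van Schuppen~\cite{cd} proved that conditional decomposability can be tested in polynomial time for any number of components. For arbitrary local alphabets the corresponding problem is PSPACE-complete~\cite{KM17}, and further tractable cases are studied in~\cite{LMWS19}. The test of~\cite{cd} is fast because it never constructs the projections. The synthesis that follows the test does need them, and a projection of a generator with $h$ states may have $3\cdot 2^{h-2}-1$ states~\cite{wong98}. The usual remedy is the observer property, under which a projection does not increase the number of states~\cite{wong98}. This property is only sufficient, and~\cite{cd} asks under which conditions projected generators are small.

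  The answers that we know are worst-case bounds and sufficient conditions. They are formulated in terms of unobservable transitions~\cite{JM12a}, state-partition automata~\cite{JM12b}, or permutation automata and commuting events~\cite{hoffmann}. For the related problem of determinization, the cost is polynomial for automata with a bounded number of computations on each word~\cite{PSA12}, and it is governed by Landau's function for unary and for bounded languages~\cite{chrobak,HKMW17}.

  In this paper, we answer the question in the following form. The plant and the alphabets are fixed, and the specification ranges over the regular conditionally decomposable sublanguages of the plant. We prove that the worst-case size of a local projection, as a function of the size $h$ of the specification, is always one of
  \[
    \Theta(h^d)\,,\qquad 2^{\Theta(\sqrt{h\log h})}\,,\qquad 2^{\Theta(h(\log\log h)^2/\log h)}\,,\qquad 2^{\Theta(h)}\,.
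  \]
  Each case is characterized by a condition on the loops of the plant, which can be checked in time polynomial in the size of the whole plant. In particular, we obtain a necessary and sufficient condition for a plant to have polynomial-size local projections for all such specifications. The theorem includes arbitrary natural projections of sublanguages of a fixed regular language, for which only three of the rates occur. The third rate in the list is caused by conditional decomposability itself, and it cannot be avoided by choosing local languages other than the projections.

  Two shorter results describe what can be gained from a projection that happens to be small. If a generator for the coordinator projection of a conditionally decomposable specification is given, every local projection can be computed in time polynomial in the input and the output. On the other hand, the condition for nonblockingness that~\cite{cd} proposes to verify in a distributed way is PSPACE-hard even if all projected subsystems have a single state.

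  Section~\ref{preliminaries} fixes the notation. Section~\ref{types} defines the four types of plants and states the main theorem, whose upper and lower bounds are proved in Sections~\ref{upper} and~\ref{lower}. The algorithms are given in Section~\ref{algorithms}, nonblockingness is treated in Section~\ref{nonblocking}, and Section~\ref{conclusion} lists what remains open.

\section{Preliminaries and definitions}\label{preliminaries}
  We use the standard terminology of supervisory control~\cite{CL08}. A {\em generator\/} $G=(Q,E,\delta,q_0,F)$ is a deterministic finite automaton whose transition function may be partial. Its generated and marked languages are $L(G)$ and $L_m(G)$. It is {\em trim\/} if every state lies on a path from $q_0$ to $F$. A {\em loop\/} at a state $q$ is a word $v$ with $\delta(q,v)=q$. The prefix closure of a language $M$ is $\overline{M}$, and the {\em residual\/} of $M$ by a word $w$ is $w^{-1}M=\{z\mid wz\in M\}$. We denote by $\sz(M)$ the number of distinct nonempty residuals of $M$. For a nonempty regular $M$, this is the number of states of the minimal generator marking $M$. Recall that $\sz(M\cap M')\le \sz(M)\sz(M')$ and that inverse projections do not increase $\sz$. Logarithms are to base two.

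  Let $E=E_1\cup\ldots\cup E_n$, $n\ge 2$, and let $E_k\subseteq E$ contain every event that belongs to two of the alphabets $E_j$. The events of $E_k$ are {\em coordinator events}, and those of $A_j=E_j\setminus E_k$ are the {\em private events\/} of component $j$. The sets $A_j$ are pairwise disjoint and may be empty. The natural projections of $E^*$ to $E_k^*$ and to $E_{j+k}^*=(E_j\cup E_k)^*$ are denoted by $P_k$ and $P_{j+k}$, and $|w|_k$ is the length of $P_k(w)$. For languages $M_j\subseteq E_{j+k}^*$, we put $M_1\parallel\ldots\parallel M_n=\bigcap_j P_{j+k}^{-1}(M_j)$.

  \begin{definition}[Conditional decomposability~\cite{KvS08,cd}]
    A language $K\subseteq E^*$ is {\em conditionally decomposable\/} if $K=P_{1+k}(K)\parallel\ldots\parallel P_{n+k}(K)$.
  \end{definition}

  \begin{lemma}[\cite{cd}]\label{lem:cd}
    A language $K$ is conditionally decomposable if and only if $K=M_1\parallel\ldots\parallel M_n$ for some languages $M_j\subseteq E_{j+k}^*$. In that case $P_{j+k}(K)\subseteq M_j$ for all $j$.
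  \end{lemma}
  Thus, intersection with a language $P_{j+k}^{-1}(M)$ preserves conditional decomposability.

  Every word has a unique factorization $x_1a_1\cdots x_ma_mx_{m+1}$, where $a_1,\ldots,a_m$ are coordinator events and the words $x_l$ consist of private events. The factors $x_la_l$ are its {\em rounds}, and $x_{m+1}$ is its {\em tail}. The word is {\em sorted\/} if every $x_l$ belongs to $A_1^*A_2^*\cdots A_n^*$. Two words are {\em equivalent\/} if they have the same image under $P_{j+k}$ for every $j$. We use three facts, all immediate from the factorization and the definition.
  \begin{enumerate}
    \item Every word is equivalent to exactly one sorted word.
    \item If $w_1,\ldots,w_n$ have the same image under $P_k$, there is a word $w$ with $P_{j+k}(w)=P_{j+k}(w_j)$ for all $j$.
    \item A conditionally decomposable language is closed under equivalence.
  \end{enumerate}

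  We also need two classical results.
  \begin{lemma}[\cite{WS91}]\label{lem:ws}
    Consider a trim nondeterministic finite automaton without $\eps$-transitions. If the number of its accepting runs on a word is not bounded by a constant, then there are states $p\neq p'$ and a word that labels a path from $p$ to $p$, a path from $p$ to $p'$, and a path from $p'$ to $p'$.
  \end{lemma}

  \begin{lemma}[\cite{markowsky,landau}]\label{lem:powers}
    A binary relation on a set of $h$ elements has $2^{O(\sqrt{h\log h})}$ distinct powers.
  \end{lemma}

\section{Four types of plants}\label{types}
  A {\em plant\/} is a nonempty, regular, conditionally decomposable language $L\subseteq E^*$. By Lemma~\ref{lem:cd}, this covers the marked language of every coordinated system $G_1\parallel\ldots\parallel G_n\parallel G_k$ that marks some word. A {\em specification\/} is a regular conditionally decomposable language $K\subseteq L$. By symmetry, it suffices to study the first component. We write $V=E_{1+k}$ and $P=P_{1+k}$, call the events of $V$ {\em visible\/} and all other events {\em hidden}, and define
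  \[
    f_L(h)=\max\{\sz(P(K)) \mid K \text{ is a specification and } \sz(K)\le h\}\,.
  \]
  Up to the end of Section~\ref{lower}, the plant and the alphabets are fixed, and all constants may depend on them.

  Let $G=(Q,E,\delta,q_0,F)$ be a trim generator marking the sorted words of $L$. It can be chosen with at most $n\cdot\sz(L)$ states. Every path of $G$ is labeled by a sorted word. A {\em history\/} of $t\in V^*$ is a word $w\in L(G)$ with $P(w)=t$ that is empty or ends with a visible event. The tail of a history belongs to $A_1^*$, so a history followed by a sorted word is sorted.

  \begin{definition}\label{def:states}
    A state $p'$ of $G$ is a {\em fan state\/} if one of the following holds:
    \begin{enumerate}
      \item[(F1)] there is a nonempty loop $\gamma$ at $p'$ with $P(\gamma)=\eps$;
      \item[(F2)] there are a state $p$ and words $\alpha,\beta,\gamma$, each ending with a visible event, such that $\alpha\neq\beta$, $P(\alpha)=P(\beta)=P(\gamma)$, $\delta(p,\alpha)=p$, and $\delta(p,\beta)=\delta(p',\gamma)=p'$.
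    \end{enumerate}
    A state is {\em crowded\/} if it is reachable from a fan state. It is {\em recurrent\/} if some loop at it contains a coordinator event, and {\em live\/} if a recurrent state is reachable from it. It is {\em free\/} if there are loops $v,v'$ at it with $P(vv')\neq P(v'v)$. Reachability includes the empty path.
  \end{definition}
  Informally, a crowded state can be reached by unboundedly many words that look the same to the first component.

  \begin{definition}[Type of a plant]\label{def:types}
    The plant is of
    \begin{itemize}
      \item {\em type I\/} if no crowded state is live;
      \item {\em type II\/} if some crowded state is live, but no such state is free;
      \item {\em type III\/} if some crowded live state is free, but no such state is recurrent;
      \item {\em type IV\/} if some crowded free state is recurrent.
    \end{itemize}
  \end{definition}
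  Exactly one of the cases applies. To describe the exponent for type~I, define a {\em bundle of size $m$\/} to be a family of words $u_lv_lz_l\in L_m(G)$, $l=1,\ldots,m$, such that
  \begin{enumerate}
    \item $u_1,\ldots,u_m$ are distinct histories of the same word,
    \item $v_l$ is a loop at $\delta(q_0,u_l)$ ending with a visible event, and $P(v_1)=\ldots=P(v_m)$, and
    \item $P_k(z_1),\ldots,P_k(z_m)$ are pairwise distinct.
  \end{enumerate}

  \begin{theorem}\label{thm:main}
    For every plant $L$, as $h\to\infty$,
    \[
      f_L(h)=
      \left\{\begin{array}{ll}
        \Theta(h^d), & \text{ if $L$ is of type I};\\[2pt]
        2^{\Theta(\sqrt{h\log h})}, & \text{ if $L$ is of type II};\\[2pt]
        2^{\Theta(h(\log\log h)^2/\log h)}, & \text{ if $L$ is of type III};\\[2pt]
        2^{\Theta(h)}, & \text{ if $L$ is of type IV}.
      \end{array}\right.
    \]
    Here $d\ge 0$ is the largest size of a bundle, which is finite for type~I.
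  \end{theorem}
  It follows that neither the type nor $d$ depends on the choice of $G$.

  \begin{example}\label{ex:four}
    Let $E_1=\{a,a',c\}$, $E_2=\{b,c\}$, $E_k=\{c\}$, and $L=L_1\parallel L_2$. If $L_1=c^*$ and $L_2=\{\eps,b,\ldots,b^{d-1}\}c^*$, the plant is of type~I with exponent $d$. Now let $L_2=b^*c^*$, so that the loop $b$ gives a fan state. The plant is of type~II for $L_1=c^*$, of type~III for $L_1=c\{a,a'\}^*c^*$, and of type~IV for $L_1=\{a,c\}^*$. Hence, all four rates occur with two components and one coordinator event.
  $\hfill\diamond$\end{example}

  If $n=2$, $E_1=E_k$, and $E_2=E$, then every language is conditionally decomposable, every word is sorted, and $P=P_k$. Since $E_k$ is arbitrary, the theorem applies to every natural projection.
  \begin{corollary}\label{cor:plain}
    Let $L$ be a nonempty regular language and $P$ a natural projection. The maximum of $\sz(P(K))$ over all $K\subseteq L$ with $\sz(K)\le h$ is $\Theta(h^d)$, $2^{\Theta(\sqrt{h\log h})}$, or $2^{\Theta(h)}$. Let $d$ be the supremum of the sizes of finite sets of infinite words that have all their prefixes in $\overline{L}$ and share the same infinite projection. The first case holds if and only if $d$ is finite, and then $d$ is the exponent.
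  \end{corollary}
  \begin{proof}
    All visible events are coordinator events, so free states are recurrent and type~III is impossible. A bundle gives $m$ distinct infinite words $u_lv_l^\omega$ with the same infinite projection. Conversely, given $m$ such words, cut them after the same number of visible events. From some point on, the prefixes are distinct histories, and the tuple of states they reach repeats. This gives the words $u_l$ and $v_l$. Completions $z_l$ exist because $G$ is trim, and prepending powers of $v_l$ makes the lengths $|z_l|_k$ distinct. Thus, $d$ is the supremum of the sizes of bundles. It is finite for type~I, and if it is finite, the growth is polynomial by Lemma~\ref{lem:upI} below.
  \qed\end{proof}

  \begin{example}
    Let $L=(\{ab,ba\}\{c,c'\})^*$ with $E_1=\{a,c,c'\}$, $E_2=\{b,c,c'\}$, and $E_k=\{c,c'\}$. Every visible word has at most one history, and $f_L(h)=\Theta(h)$. If all regular sublanguages of $L$ are admitted, then Corollary~\ref{cor:plain} applies to the same projection. In that setting the loops $abc$ and $bac$ give a fan state, which is free and recurrent, so the growth is $2^{\Theta(h)}$. Conditional decomposability thus lowers the cost from exponential to linear.
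  $\hfill\diamond$\end{example}

\section{Upper bounds}\label{upper}
  In this section, $K$ is a nonempty specification with $\sz(K)\le h$, and $H$ is its minimal generator. The subset construction gives $\sz(P(K))\le 2^h$, which settles type~IV. For the other types, we count the residuals of $P(K)$.

  For a set $Y$ of words with a common image under $P$, the {\em view\/} of $Y$ is the language $\view{Y}=\bigcup_{w\in Y}P(w^{-1}K)$. It depends only on the states of $H$ reached by the words of $Y$. Hence, sets of at most $m$ words have at most $(h+1)^m$ distinct views. Residuals of views are views, because $s^{-1}\view{Y}=\view{YP^{-1}(s)}$. Since every word of $K$ is equivalent to a word of $K\cap L_m(G)$, we have
  \begin{equation}\label{eq:res}
    t^{-1}P(K)=\view{\{w\mid w\text{ is a history of }t\}}\,.
  \end{equation}

  Conditional decomposability enters through the next lemma, in which $\Phi(w)=P_k(w^{-1}K)$.
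  \begin{lemma}\label{lem:swap}
    If $P(w)=t$ and $y\in A_1^*$, then $P((wy)^{-1}K)=\{x\in (ty)^{-1}P(K)\mid P_k(x)\in\Phi(w)\}$.
  \end{lemma}
  \begin{proof}
    If $wyz\in K$, then $tyP(z)\in P(K)$ and $P_k(z)=P_k(yz)\in\Phi(w)$. Conversely, let $tyx\in P(K)$, and let $wz\in K$ with $P_k(z)=P_k(x)$. Choose $z'$ with $P(z')=x$ and $P_{j+k}(z')=P_{j+k}(z)$ for all $j\neq 1$. Then $P(wyz')=tyx\in P(K)$ and $P_{j+k}(wyz')=P_{j+k}(wz)\in P_{j+k}(K)$ for $j\neq 1$. Hence, $wyz'\in K$.
  \qed\end{proof}

  \begin{lemma}\label{lem:few}
    There is a constant $N\ge 1$ such that every visible word has at most $N$ histories leading to states that are not crowded.
  \end{lemma}
  \begin{proof}
    Such a history visits no crowded state. By (F1), it is therefore a concatenation of {\em steps}, each consisting of fewer than $|Q|$ hidden events followed by one visible event. We may assume that $q_0$ is not crowded. Consider the nondeterministic automaton whose states are the pairs $(q,y)$, where $q$ is not crowded and $y$ is a step or $\eps$. For a step $y'$, it has a transition labeled $P(y')$ from $(q,y)$ to $(\delta(q,y'),y')$ whenever the latter is a state. Keep the states reachable from the initial state $(q_0,\eps)$, and make them all accepting. The accepting runs on $t$ correspond bijectively to the histories in question. If their number were unbounded, Lemma~\ref{lem:ws} would give three paths with the same label. Concatenating their steps gives words $\alpha,\beta,\gamma$ as in (F2), where $\alpha\neq\beta$ because the first two paths start together and end in different states. We would obtain a fan state that is not crowded, which is impossible.
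  \qed\end{proof}

  A path starting in a state that is not live contains fewer than $|Q|$ coordinator events. Consider a bundle in a plant of type~I. At most $N$ of its words $u_l$ lead to states that are not crowded. The others lead to states that are not live, and their words $P_k(z_l)$ are distinct and shorter than $|Q|$. Thus, the sizes of bundles are bounded.

  \begin{lemma}\label{lem:upI}
    If every bundle has size at most $d$, then $f_L(h)=O(h^d)$.
  \end{lemma}
  \begin{proof}
    Let $C=|Q|^{d+1}$, and let $t=t_1t_2$ be a visible word with $|t_2|=C$. By~(\ref{eq:res}), $t^{-1}P(K)$ is the union of the languages $t_2^{-1}P(w^{-1}K)$ over the histories $w$ of $t_1$. There are finitely many such languages. Choose a smallest set $Y=\{w_1,\ldots,w_m\}$ of histories giving the same union. For every $l$, minimality yields a sorted word $y_l$ such that $w_ly_l\in K$, the word $P(y_l)$ begins with $t_2$, and $P(y_l)\notin P(w_{l'}^{-1}K)$ for all $l'\neq l$. By Lemma~\ref{lem:swap} with $y=\eps$, we have $P_k(y_l)\notin\Phi(w_{l'})$. Hence, the words $P_k(y_l)$ are pairwise distinct.

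    Suppose that $m>d$, and keep $d+1$ of the words $w_ly_l\in L_m(G)$. Cut them after $w_l$ and after each of the first $C$ visible events of $y_l$. Two of these $C+1$ cuts give the same tuple of states of $G$, and they define factorizations $w_ly_l=u_lv_lz_l$. The words $u_l$ are distinct because $w_l$ is the shortest prefix of $u_l$ with projection $t_1$. The words $P_k(z_l)$ are distinct because they arise from the words $P_k(y_l)$ by removing a common prefix. This is a bundle of size $d+1$, a contradiction.

    Hence, $t^{-1}P(K)=t_2^{-1}\view{Y}$ with $|Y|\le d$. The words of length at least $C$ give at most $|V|^C(h+1)^d$ residuals, and the number of shorter words is constant.
  \qed\end{proof}

  The following lemma is the source of the third rate. While the first component executes private events, two runs of $H$ can contribute differently to a view only if they have no state in common. There is room for only a few long disjoint runs, and short runs can distinguish only a few classes of words.
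  \begin{lemma}\label{lem:private}
    Every view has $2^{O(h(\log\log h)^2/\log h)}$ residuals by words of $A_1^*$.
  \end{lemma}
  \begin{proof}
    We may assume that $A_1\neq\emptyset$ and that $h$ is large. Let the words of $Y$ have the projection $t$, and let $y\in A_1^*$. A word whose visible projection begins with $y$ is equivalent to a word that begins with $y$. Therefore, $y^{-1}\view{Y}=\view{Yy}$. Let $X$ be the set of states of $H$ reached by $Y$, and consider the runs of $H$ that start in $X$ and read all of $y$. The run that starts in the state reached by $w\in Y$ contributes the language $P((wy)^{-1}K)$, which is determined by its last state.

    Two runs that visit a common state, not necessarily at the same time, contribute the same language. Indeed, let $w,w'\in Y$, and let $y_1,y_2$ be prefixes of $y$ such that $wy_1$ and $w'y_2$ reach the same state. Then $\Phi(wy_1)=\Phi(w'y_2)$. Apply Lemma~\ref{lem:swap} to $wy_1$ and to $w'y_2$, each followed by the rest of $y$. It shows that both contributions equal $\{x\in (ty)^{-1}P(K)\mid P_k(x)\in\Phi(wy_1)\}$.

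    Put $\sigma=\lfloor \log h/(2|A_1|\log\log h)\rfloor$. Call a run {\em short\/} if it visits at most $\sigma$ distinct states, and {\em long\/} otherwise. A maximal family of long runs with pairwise disjoint sets of states has at most $h/\sigma$ members, and every long run meets one of them. The contribution of all long runs is thus determined by a set of at most $h/\sigma$ states. The number of such sets is at most
    \[
      (e\sigma)^{h/\sigma}=2^{O(h(\log\log h)^2/\log h)}\,.
    \]

    Define the {\em profile\/} of $y$ as the map that assigns to every partial transition function on $\{1,\ldots,\sigma\}$ over $A_1$ the state reached from $1$ by $y$, or the value ``undefined''. A state $p'$ is the end of a short run if and only if $y$ leads from some $p\in X$ to $p'$ in the restriction of $H$ to some set of at most $\sigma$ states. Hence, for a fixed view, the profile of $y$ determines the contribution of all short runs. There are $(\sigma+1)^{\sigma|A_1|}\le\sqrt{h}$ partial transition functions, and so at most $(\sigma+1)^{\sqrt{h}}$ profiles. Multiplying the two counts proves the lemma.
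  \qed\end{proof}

  \begin{lemma}\label{lem:upII}
    We have $f_L(h)=2^{O(\sqrt{h\log h})}$ for type~II and $f_L(h)=2^{O(h(\log\log h)^2/\log h)}$ for type~III.
  \end{lemma}
  \begin{proof}
    Let $Z$ be the set of crowded live states, which is a nonempty union of strongly connected components of $G$. Let $W$ be the set of visible projections of the labels of paths inside $Z$. We first show that
    \begin{equation}\label{eq:product}
      W\cup VW\subseteq S_1S_2\cdots S_m
    \end{equation}
    for some fixed languages $S_l$, each of the form $s^*$ with $s\in V^+$ or, for type~III only, equal to $A_1^*$.

    If a state $p$ is not free, the projections of the loops at $p$ commute, so they are powers of a single word $s=a_1\cdots a_r$. A path that starts in $p$ and stays in its component extends to a loop. Its projection is thus a prefix of a power of $s$, and belongs to $s^*a_1^*\cdots a_r^*$. If $p\in Z$ is free, then the plant is of type~III and $p$ is not recurrent, so the projection of such a path belongs to $A_1^*$. Every path passes through at most $|Q|$ components. Since all factors contain $\eps$, a finite union of products of the required form is contained in their concatenation. This proves~(\ref{eq:product}).

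    Let $t\in V^*$. If $t\in W$, put $t_2=t$ and $Y=\{\eps\}$. Otherwise, write $t=t_1t_2$, where $t_2$ is the shortest suffix of $t$ outside $W$, and let $Y$ be the set of histories of $t_1$ leading to states that are not crowded. In both cases, $t_2\in W\cup VW$ and $|Y|\le N$. Let $T$ be the set of histories of $t$ leading to states that are not live. We claim that
    \begin{equation}\label{eq:split}
      t^{-1}P(K)=t_2^{-1}\view{Y}\cup\view{T}\,.
    \end{equation}
    Only the inclusion from left to right for $t\notin W$ needs an argument. Let $w_1w_2$ be a history of $t$ leading to a live state, where $w_1$ is a history of $t_1$. If $w_1$ led to a crowded state, the path reading $w_2$ would lie inside $Z$, and $t_2$ would belong to $W$. Hence, $w_1\in Y$, and~(\ref{eq:split}) follows from~(\ref{eq:res}).

    For $w\in T$, all words of $\Phi(w)$ are shorter than $|Q|$, because continuations of $w$ in $K$ can be taken sorted. Thus, $\Phi$ takes at most a constant number $C$ of values on $T$. By Lemma~\ref{lem:swap}, one word of $T$ for each value suffices to obtain $\view{T}$. There are therefore at most $(h+1)^{N+C}$ pairs $(\view{Y},\view{T})$.

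    Fix $s\in V^+$, and relate two states of $H$ if a word with projection $s$ leads from the first to the second. Lemma~\ref{lem:powers}, applied to this relation, shows that every view has $2^{O(\sqrt{h\log h})}$ residuals by words of $s^*$. Lemma~\ref{lem:private} gives the corresponding bound for $A_1^*$. As residuals of views are views, we may multiply these bounds over the $m$ factors in~(\ref{eq:product}). Together with~(\ref{eq:split}), this proves both statements.
  \qed\end{proof}

\section{Lower bounds}\label{lower}
  For types~I and~II we use cycles of coprime lengths, as is customary for unary automata~\cite{chrobak}. The additional requirement is that the specification be conditionally decomposable and contained in the given plant.

  \begin{lemma}\label{lem:lowI}
    If there is a bundle of size $d$, then $f_L(h)=\Omega(h^d)$.
  \end{lemma}
  \begin{proof}
    For $d=0$, take $K=L$. Let $d\ge 1$, $t=P(u_1)$, and $s=P(v_1)$. If $|s|_k=0$, then each $v_l$ is a sorted word without coordinator events that ends with a visible event, so $v_l=s\in A_1^+$. If $|s|_k>0$, raise all $v_l$ to a common power so that $|s|_k>|z_l|_k$ for all $l$. In both cases, the word $P_k(u_lv_l^iz_l)$ determines $l$. It also determines $P_{j+k}(u_lv_l^iz_l)$ for $j\neq 1$, since this projection does not depend on $i$ in the first case, and $i$ is determined in the second.

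    For positive integers $p_1,\ldots,p_d$, let $K_l$ be the closure of $u_l(v_l^{p_l})^*z_l$ under equivalence, and let $K=\bigcup_l K_l\subseteq L$. Suppose that $P_{j+k}(w)=P_{j+k}(w_j)$ with $w_j\in K$ for every $j$. The words $w_j$ have the same image under $P_k$, so $P_{j+k}(w_j)=P_{j+k}(w_1)$ for all $j$. Thus, $w$ is equivalent to $w_1$, and $K$ is conditionally decomposable.

    The same argument shows that the closure of $u_lv_l^*z_l$ is the parallel composition of its projections, hence a fixed regular language. We obtain $K_l$ from it by prescribing the length modulo $p_l|v_l|$, so $\sz(K_l)=O(p_l)$. The words $u_l$ are distinct and sorted, and they have the same tail. Hence, the first $|t|_k$ rounds of a word of $K$ determine $l$, and these rounds have bounded length. It follows that $\sz(K)=O(p_1+\ldots+p_d)$.

    Finally, $ts^iP(z_l)\in P(K)$ if and only if $p_l$ divides $i$. If the $p_l$ are distinct primes, the words $ts^i$ therefore give at least $p_1\cdots p_d$ distinct nonempty residuals. By Bertrand's postulate, we can choose distinct primes of size $\Theta(h)$ with $\sz(K)\le h$.
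  \qed\end{proof}

  For the remaining types, we let a hidden component announce how many rounds remain. The global generator then knows this number, whereas the first component does not. A {\em countdown\/} in a generator over $E_{j+k}$ is a chain of states $[0],[1],[2],\ldots$ in which the events of $A_j$ are self-loops, every coordinator event leads from $[c]$ to $[c-1]$, and no coordinator event is defined in $[0]$. The last round of a word is its first last round, the one before it is its second last round, and so on.

  \begin{lemma}\label{lem:fan}
    Let $q$ be a crowded state with a loop containing a visible event. There are an index $j\neq 1$, constants $\mu\ge 1$, $\rho\ge 0$, and $C$, and a word $x_0\in A_1^*$ such that for every $R\ge 1$ there exist $t\in V^*$ and a generator $D$ over $E_{j+k}$ with at most $CR$ states satisfying the following conditions.
    \begin{enumerate}
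      \item The word $t$ has the tail $x_0$ and at least $\rho$ rounds, each of length at most $C$.
      \item The generator $D$ contains a countdown, and $[0]$ is its only marked state. The states $[0],\ldots,[R]$ are entered from other states only by coordinator events. For $c\le R$, the $c$-th last round of a word marked by $D$ is read from $[c]$, unless it is one of the first $\rho$ rounds. The first $\rho$ rounds are read from states outside the countdown.
      \item For every $c$ with $0\le c\le R$ and $c\equiv R\pmod{\mu}$, there is a word $w_c$ of length at most $CR$ such that $P(w_c)=t$, $\delta(q_0,w_c)=q$, and $P_{j+k}(w_c)$ leads $D$ to $[c]$.
    \end{enumerate}
  \end{lemma}
  \begin{proof}
    Let $x$ lead from a fan state $p'$ to $q$. By appending the loop, we may assume that $x$ contains a visible event.

    Suppose that (F1) holds, and let $u$ lead from $q_0$ to $p'$. Since $\gamma\gamma$ is sorted, $\gamma\in A_j^+$ for some $j\neq 1$. Since $\gamma x$ is sorted, $x$ contains a coordinator event. Put $w_c=u\gamma^cx$, $t=P(ux)$, $\mu=1$, and $\rho=|u|_k+1$. The $\rho$-th round of $w_c$ contains $a+c|\gamma|$ events of $A_j$, for a constant $a$. The generator $D$ skips $\rho-1$ rounds and counts the events of $A_j$ in the next round, up to $a+R|\gamma|$. If the count is $a+c|\gamma|$ for some $c\ge 0$, the coordinator event that ends this round leads to $[c+|x|_k-1]$; otherwise $D$ blocks. All three conditions follow.

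    Suppose that (F2) holds, and let $u$ lead from $q_0$ to $p$. Put $\mu=|\alpha|_k$ and $\rho=0$. We have $\mu\ge 1$, as otherwise $\alpha$ and $\beta$ would belong to $A_1^*$ and coincide. The words $\alpha$ and $\beta$ are distinct, have the same projection, and end with a visible event, so neither is a prefix of the other. Thus, $\alpha^\omega$ and $\beta\gamma^\omega$ are distinct sorted words with infinitely many rounds and the same visible projection. Their images under $P_{j+k}$ must differ for some $j\neq 1$. Choose $b$ such that $P_{j+k}(\beta\gamma^b)$ is not a prefix of $P_{j+k}(\alpha^\omega)$, and replace $x$ by $\gamma^{b+1}x$. Let $a\ge 1$ be the number of coordinator events of $P_{j+k}(\beta x)$ that follow the first event at which it deviates from $P_{j+k}(\alpha^\omega)$.

    The generator $D$ follows the ultimately periodic word $P_{j+k}(u\alpha^\omega)$, using a constant number of states. At the first deviating event, it moves to $[R+a]$. For $c=R-l\mu$, put $w_c=u\alpha^{R-l}\beta\gamma^lx$. All these words have the projection $t=P(u\alpha^{R+1}x)$. In $P_{j+k}(w_c)$, the deviation is followed by $a+l\mu$ coordinator events, which gives condition~3. Condition~2 holds because $a\ge 1$, and condition~1 holds because $\alpha$ and $x$ contain coordinator events.
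  \qed\end{proof}

  \begin{lemma}\label{lem:lowII}
    If the plant is not of type~I, then $f_L(h)=2^{\Omega(\sqrt{h\log h})}$.
  \end{lemma}
  \begin{proof}
    There is a crowded state $q$ with a loop $v$ containing a coordinator event. Let $z$ lead from $q$ to $F$. Lemma~\ref{lem:fan} with $R=r\mu$ gives $r$ words of length $O(r)$, which we rename $w_1,\ldots,w_r$. They lead to $q$, have the same visible projection $t$, and have distinct images under $P_{j+k}$. None of the words $P_{j+k}(w_lv)$ is a prefix of another, since cutting both after their last coordinator event would show that they are equal.

    Let $p_1,\ldots,p_r$ be the first $r$ primes. Take the prefix tree of the words $P_{j+k}(w_lv)$. At the $l$-th leaf, attach a cycle that counts the subsequent coordinator events modulo $p_l|v|_k$, ignores the events of $A_j$, and marks the residue of $|z|_k$. Let $M$ be the language marked by this generator, and let $K=L\cap P_{j+k}^{-1}(M)$. Then $K$ is a specification with $\sz(K)=O(r^2+\sum_l p_l)=O(r^2\log r)$.

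    We have $tP(v^{1+i}z)\in P(K)$ if and only if some $p_l$ divides $i$. Indeed, the word $w_lv^{1+i}z$ proves sufficiency, and counting the coordinator events proves necessity. Let $i\not\equiv i'\pmod{p_l}$. By the Chinese remainder theorem, there is $m\ge 0$ such that $p_l$ divides $i+m$, while none of the primes divides $i'+m$. Hence, $\sz(P(K))\ge p_1\cdots p_r\ge r!$. It remains to take a suitable $r=\Theta(\sqrt{h/\log h})$.
  \qed\end{proof}

  The countdown allows us to impose a separate constraint on each of the last rounds of the first component, while paying only for the sum of their sizes.
  \begin{lemma}\label{lem:layers}
    Let $q$, $R$, and $t$ be as in Lemma~\ref{lem:fan}, and let $N_1,\ldots,N_R\subseteq A_1^*E_k$ be regular languages. Call a visible word {\em admissible\/} if there is no $c\le R$ such that its $c$-th last round exists, is not among its first $\rho$ rounds, and belongs to $N_c$. There is a specification $K$ with $\sz(K)=O(R+\sum_c\sz(N_c))$ such that, for every word $z$ with $\delta(q,z)\in F$, $|z|_k\le R$, and $|z|_k\equiv R\pmod{\mu}$, we have $tP(z)\in P(K)$ if and only if $tP(z)$ is admissible.
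  \end{lemma}
  \begin{proof}
    Let $M$ be the set of admissible words, and put $K=L\cap P^{-1}(M)\cap P_{j+k}^{-1}(L_m(D))$. This language is conditionally decomposable, and $P(K)\subseteq M$. If $tP(z)\in M$ and $c=|z|_k$, then $w_cz\in K$. This proves the equivalence.

    To bound the size, add to $D$ self-loops for all events outside $E_{j+k}$. Replace each state $[c]$, $1\le c\le R$, by a complete deterministic automaton for $N_c$, entered in its initial state. This automaton reads the events of $A_1$ and ignores all other private events. On a coordinator event, it blocks if the visible round just completed belongs to $N_c$, and it passes to $[c-1]$ otherwise. By condition~2 of Lemma~\ref{lem:fan}, the resulting generator marks $P^{-1}(M)\cap P_{j+k}^{-1}(L_m(D))$. Intersection with $L$ costs a constant factor.
  \qed\end{proof}

  \begin{lemma}\label{lem:lowIV}
    For type~IV, we have $f_L(h)=2^{\Omega(h)}$.
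  \end{lemma}
  \begin{proof}
    Let $q$ be a crowded state with loops $v,v',o$ such that $P(vv')\neq P(v'v)$ and $|o|_k>0$, and let $z$ lead from $q$ to $F$. Put $v_0=(ovv'o)^\mu$ and $v_1=(ov'vo)^\mu$. The words $P(v_0)$ and $P(v_1)$ are distinct, but they have the same first round, the same tail, and the same number $b$ of rounds, which is a multiple of $\mu$. Hence, their $a$-th rounds differ for some $a$ with $2\le a\le b$.

    Apply Lemma~\ref{lem:layers} with $R=2rb+|z|_k$. For $c=|z|_k+rb-a+1$, let $N_c$ consist of the $a$-th round of $P(v_1)$, and let all other sets $N_c$ be empty. For bits $i_1,\ldots,i_r$ and $0\le m<r$, the $c$-th last round of
    \[
      tP(v_{i_1}\cdots v_{i_r})P(v_0^mz)
    \]
    is the $a$-th round of $P(v_{i_{m+1}})$. This word therefore belongs to $P(K)$ if and only if $i_{m+1}=0$. Thus, $P(K)$ has at least $2^r$ distinct residuals, while $\sz(K)=O(r)$.
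  \qed\end{proof}

  For type~III, we need many small automata over a fixed alphabet that behave independently of each other. The idea goes back to Hall~\cite{hall}, who showed that large direct powers of a nonabelian simple group have few generators. We include the short argument for the case that we use.
  \begin{lemma}\label{lem:groups}
    Let $\sigma\ge 5$ and $r\le\sigma!/2$. There are $r$ complete deterministic automata over a common alphabet $\Gamma$ of three letters, each with the states $1,\ldots,\sigma$, such that every $r$-tuple of even permutations of the states is induced by arbitrarily long words of $\Gamma^*$.
  \end{lemma}
  \begin{proof}
    Let two of the letters act in all automata as a fixed pair of generators of the alternating group $\Alt(\sigma)$. Let the third act in the $l$-th automaton as $\pi_l$, where $\pi_1,\ldots,\pi_r\in\Alt(\sigma)$ are distinct. The induced tuples form a subgroup of $\Alt(\sigma)^r$ that contains the diagonal. Fix $l$. For $l'\neq l$, the elements that are trivial in coordinate $l'$ form a normal subgroup. Its image in coordinate $l$ is normal in $\Alt(\sigma)$ and contains $\pi_l\pi_{l'}^{-1}\neq 1$, so it is the whole simple group $\Alt(\sigma)$. The iterated commutator of these normal subgroups over all $l'\neq l$ is trivial outside coordinate $l$. It still maps onto $\Alt(\sigma)$ in coordinate $l$, since $\Alt(\sigma)$ equals its commutator subgroup. Hence, all tuples are induced. Words can be lengthened by a power of a letter that acts as the identity.
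  \qed\end{proof}

  \begin{lemma}\label{lem:lowIII}
    For type~III, we have $f_L(h)=2^{\Omega(h(\log\log h)^2/\log h)}$.
  \end{lemma}
  \begin{proof}
    Let $q$ be a crowded live state with loops $v,v'$ such that $P(vv')\neq P(v'v)$. Both loops contain a visible event and no coordinator event, and their squares are sorted, so $v,v'\in A_1^+$. Let $\varphi$ be a homomorphism mapping the letters of $\Gamma$ to three distinct words of $\{vv',v'v\}^2$. These are loops at $q$ of equal length.

    Since $q$ is live, there are words $z',o,z''$ such that $z_l=z'o^lz''$ leads from $q$ to $F$ for every $l\ge 0$, the word $z'$ contains a coordinator event, and $|o|_k$ is a positive multiple of $\mu$. Let $y_0$ be the first round of $P(z')$. Enlarge the constant $C$ of Lemma~\ref{lem:fan} so that it also bounds the lengths of all rounds of the words $P(z_l)$.

    Take the automata of Lemma~\ref{lem:groups}, and let $B_l\subseteq\Gamma^*$ be the set of words leading from $1$ to $1$ in the $l$-th automaton. Put $c_l=|z_l|_k$ and $R=c_r$. Apply Lemma~\ref{lem:layers} with
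    \[
      N_{c_l}=\{x_0\varphi(y)y_0\mid y\in\Gamma^*\setminus B_l,\ |y|>C\}\,,\qquad l=1,\ldots,r\,,
    \]
    and with all other sets $N_c$ empty. The length test, the decoding of $\varphi$, and a buffer for the last $|y_0|$ events each multiply the number of states by a constant. Hence, $\sz(N_{c_l})=O(\sigma)$ and $\sz(K)=O(r\sigma)$.

    Let $|y|>C$. In the word $t\varphi(y)P(z_l)$, the $c_l$-th last round is $x_0\varphi(y)y_0$, and it is not among the first $\rho$ rounds. All other rounds are too short to belong to any $N_c$. Therefore,
    \[
      t\varphi(y)P(z_l)\in P(K)\quad\text{if and only if}\quad y\in B_l\,.
    \]
    Each of the $\sigma^r$ tuples of states is reached from $(1,\ldots,1)$ by a word longer than $C$. Suppose that two such words $y_1,y_2$ reach tuples that differ in coordinate $l$. Since the letters act as permutations, there is $y'$ with $y_1y'\in B_l$ and $y_2y'\notin B_l$. The suffix $\varphi(y')P(z_l)$ then separates $t\varphi(y_1)$ from $t\varphi(y_2)$. Thus, $P(K)$ has at least $\sigma^r$ distinct residuals.

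    For large $h$, take the least $\sigma$ with $\sigma!/2\ge h$, so that $\sigma=\Theta(\log h/\log\log h)$. Take $r=\Theta(h/\sigma)$ such that $r\le h$ and $\sz(K)\le h$. Then $r\log\sigma=\Theta(h(\log\log h)^2/\log h)$.
  \qed\end{proof}

  This completes the proof of Theorem~\ref{thm:main}. Lemma~\ref{lem:cd} leaves some freedom in the choice of the local languages, and one may hope that a superset of $P(K)$ with a smaller generator would serve as well. The last two constructions exclude this in the following cases.
  \begin{corollary}\label{cor:any}
    Let the plant be of type~III, or let it have a crowded recurrent state with loops $v,v'$ such that $P(vv')\neq P(v'v)$ and $P_k(vv')=P_k(v'v)$. Then there are specifications $K$ with $\sz(K)\le h$ for which the lower bound of Theorem~\ref{thm:main} holds for $\sz(M_1)$ in every decomposition $K=M_1\parallel\ldots\parallel M_n$.
  \end{corollary}
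  \begin{proof}
    Let $x\in P(K)$ and $x'\in V^*\setminus P(K)$ satisfy $P_k(x)=P_k(x')$. Then $x\in M_1$. Moreover, $x'\notin M_1$, since otherwise we could combine $x'$ with the other projections of a word of $K$ projecting to $x$, and obtain a word of $K$ projecting to $x'$. Under the assumptions, all residuals in Lemmas~\ref{lem:lowIV} and~\ref{lem:lowIII} are separated by such pairs $x,x'$.
  \qed\end{proof}
  The corollary applies, for instance, to the last two plants of Example~\ref{ex:four}.

\section{Polynomial tests and the computation of projections}\label{algorithms}
  From now on, the plant and the alphabets are part of the input.
  \begin{theorem}\label{thm:test}
    The type of a plant given by one generator can be determined in polynomial time.
  \end{theorem}
  \begin{proof}
    We obtain $G$ as the trim product of the given generator with an $n$-state generator of the sorted words. Condition (F1), recurrence, and liveness are properties of the transition graph. To test (F2) for a pair $(p,p')$, run three copies of $G$ that synchronize on visible events. We look for a path from $(p,p,p')$ to $(p,p',p')$ that ends with a visible event and on which the first two copies read different words. For the last requirement, these copies move together until we guess two different events that they execute next. Storing these events multiplies the number of states by $O(|E|^2)$.

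    A state $q$ is free if and only if there are two paths from $q$ inside its strongly connected component whose visible projections have the same length and end with different events. Indeed, if $q$ is free, suitable prefixes of $vv'$ and $v'v$ are such paths. If it is not, the projections of all these paths are prefixes of powers of one word. The criterion is again a reachability question, now for two copies of $G$.
  \qed\end{proof}

  Type~I also has a sufficient test that inspects one subsystem at a time.
  \begin{corollary}
    Let $L=L_m(G_1\parallel\ldots\parallel G_n\parallel G_k)$ be nonempty. Suppose that, for every $j\neq 1$, the language $L_m(G_j\parallel G_k)$ with the projection to $E_k$ falls into the polynomial case of Corollary~\ref{cor:plain}. Then $L$ is of type~I.
  \end{corollary}
  \begin{proof}
    Otherwise, the proof of Lemma~\ref{lem:lowII} gives an index $j\neq 1$ and arbitrarily many distinct infinite words $P_{j+k}(w_lv^\omega)$ with the same infinite projection to $E_k$. All their prefixes belong to $\overline{L_m(G_j\parallel G_k)}$, which contradicts Corollary~\ref{cor:plain}.
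  \qed\end{proof}

  In a plant of any type, a particular specification may have a small projection, although the subset construction passes through an exponential number of states before minimization. For conditionally decomposable languages, this intermediate step is not needed once the coordinator projection is known. The proof combines the product of copies of a generator from~\cite{cd} with the idea of representing both a language and its complement nondeterministically, as in self-verifying automata~\cite{JP11}.

  \begin{theorem}\label{thm:output}
    Let generators for a nonempty conditionally decomposable language $K$ and for $P_k(K)$ be given. The minimal generator of $P(K)$ can be computed in time polynomial in the size of the input and in $\sz(P(K))$. Whether $\sz(P(K))\le\sz(K)$ can be decided in time polynomial in the size of the input alone.
  \end{theorem}
  \begin{proof}
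    We claim that a visible word $x$ lies outside $P(K)$ if and only if either $P_k(x)\notin P_k(K)$, or there are words $w\notin K$ and $w'\in K$ that agree after erasing $A_1$ and satisfy $P(w)=x$. If $x\notin P(K)$ and $P_k(x)=P_k(w')$ for some $w'\in K$, we obtain $w$ by replacing the events of $A_1$ in $w'$ with those of $x$. Conversely, if such words $w,w'$ exist and $x\in P(K)$, then $P_{j+k}(w)\in P_{j+k}(K)$ for all $j$, which contradicts $w\notin K$.

    The second alternative is recognized by the product of two completed copies of the generator of $K$, synchronized on $E\setminus A_1$. We thus have nondeterministic automata of polynomial size for both $P(K)$ and its complement $M$. The inclusion $t^{-1}P(K)\subseteq s^{-1}P(K)$ is equivalent to $t^{-1}P(K)\cap s^{-1}M=\emptyset$, which is tested in their product in time polynomial in the input and in $|s|+|t|$.

    Algorithm~\ref{alg} uses this test to store one representative of each nonempty residual. Each stored word is shorter than $\sz(P(K))$, and the algorithm makes $O(|V|\sz(P(K))^2)$ tests. For the second statement, stop it as soon as it has stored more than $\sz(K)$ words.
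  \qed\end{proof}

  \begin{algorithm}[ht]
  \caption{Minimal generator of a local projection.}\label{alg}
    \begin{algorithmic}[1]
      \State $S\gets\{\eps\}$
      \While {some $t\in S$ has not been processed}
        \ForAll {$a\in V$ with $(ta)^{-1}P(K)\neq\emptyset$}
          \State Find $s\in S$ with $s^{-1}P(K)=(ta)^{-1}P(K)$; if there is none, add $s=ta$ to $S$.
          \State Add a transition from $t$ to $s$ labeled $a$.
        \EndFor
      \EndWhile
      \State \Return the generator with the states $S$, the initial state $\eps$, and the marked states $S\cap P(K)$.
    \end{algorithmic}
  \end{algorithm}

\section{Relationship of small projections to nonblockingness}\label{nonblocking}
  Let $G$ now denote a coordinated system $G_1\parallel\ldots\parallel G_n\parallel G_k$. It is {\em nonblocking\/} if $\overline{L_m(G)}=L(G)$. In~\cite{cd}, this property is split into local conditions on projected subsystems and the conditional decomposability of $\overline{L_m(G)}$. That paper asks whether the latter can be decided without constructing $G$. Small projections do not make this task easy. The proof is a variant of the usual reduction for modular nonblockingness, cf.~\cite{masopust18}.

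  \begin{theorem}\label{thm:nb}
    Given $G_1,\ldots,G_n,G_k$, it is PSPACE-hard to decide whether $\overline{L_m(G)}$ is conditionally decomposable. This holds even if, for every $j$, the generator $G_j\parallel G_k$ is nonblocking, $P_k(L_m(G_j))=L_m(G_k)=E_k^*$, and at most two words of $L(G_j)$ have the same image under $P_k$.
  \end{theorem}
  \begin{proof}
    It is PSPACE-complete to decide whether complete deterministic automata $D_1,\ldots,D_n$ over an alphabet $\Sigma$ accept a common word~\cite{kozen}. We may assume that each of them accepts some word. Let $E_k=\Sigma\cup\{\#\}$ and $E_j=E_k\cup\{b_j\}$, and let $G_k$ be the one-state generator marking $E_k^*$. The initial state of $G_j$ is marked. From it, every coordinator event leads to a copy of $G_k$, and $b_j$ leads to the initial state of $D_j$. In every state of $D_j$, the event $\#$ leads to the initial state of $D_j$. The additional assumptions are satisfied.

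    If a common word $y$ exists, then $\#y$ leads from every state of $G$ to a marked state. Hence, $\overline{L_m(G)}=L(G)$, which is conditionally decomposable by Lemma~\ref{lem:cd}. Conversely, $b_j\in\overline{L_m(G)}$ for every $j$, so conditional decomposability implies that $b_1\cdots b_nz\in L_m(G)$ for some $z\in E_k^*$. The longest suffix of $z$ without $\#$ is accepted by all $D_j$.
  \qed\end{proof}
  Unless $\mathrm{P}=\mathrm{PSPACE}$, there is thus no test of this condition, distributed or not, whose total running time is polynomial in the sizes of the subsystems and of their projections.

\section{Conclusion}\label{conclusion}
  For every fixed modular plant, we have determined the worst-case growth of the local projections of its conditionally decomposable specifications. There are four types of growth, and they are distinguished by loops of the plant that can be found in polynomial time. The growth is polynomial exactly when no crowded state is live, that is, when unbounded uncertainty about the other components is followed by only a bounded number of coordinator events.

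  Three questions are left open. First, the specifications in our lower bounds use marking, and we have not classified the growth for prefix-closed specifications. Second, the constants in Theorem~\ref{thm:main} depend on the plant, and we have not determined them. Third, outside the cases of Corollary~\ref{cor:any}, local languages other than the projections may have much smaller generators. A classification of plants by the size of the smallest decomposition would show when it is worth looking for them.

\end{document}
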